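# ON THE UNDECIDABILITY OF SEPARABLE SCALARIZATION IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a vector optimization problem *scalarizable* if each objective can be rescaled, once and for all, by a continuous strictly increasing function so that every efficient point maximizes a weighted sum of the rescaled objectives. Exponential and power scalarizations give sufficient conditions for this property.

We prove that it has no effective characterization. For three or more polynomial objectives on the cube $[0,1]^3$, with rational coefficients and degree below a suitable fixed bound, neither the scalarizable problems nor the non-scalarizable ones are recursively enumerable. The same holds for three or more semialgebraic, upper semicontinuous, quasi-concave objectives on a polytope. For two polynomial objectives the property is decidable.

In the proof, one degenerate efficient point forces a singularity on a scale, and the rest of the efficient set makes this singularity follow a computation.

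## 1. Introduction

Weighted sums of the objectives reach every efficient point of a concave vector problem, but they can miss efficient points of other problems. A natural remedy is to change the scale of each objective before summing. Cambini, Marchi and Martein [1] use exponential terms for this purpose. They obtain separation near an efficient point from second order conditions and make it global by raising the exponent. Their aim is to identify the problems for which such a scalarization works. They also observe that no exponent works for the pair $(x^3,-x)$. Since a cube root repairs this example, one is led to ask which problems admit *some* choice of scales.

The known answers are partial. Weber [13] studied classes of sets which become convex when the axes are rescaled, and Kannai and Mantel [5] found comprehensive sets in $\mathbb R^3$ which do not. Li [7] and Li and Biswal [8] showed that powers and exponentials convexify sufficiently regular efficient frontiers. A result of the same kind underlies smooth Tchebycheff scalarization [9].

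We show that every effective answer has to be partial. For three polynomial objectives on a cube, no algorithm decides whether suitable scales exist. Moreover, every sufficient condition which can be confirmed by a finite computation misses some scalarizable problem, and every obstruction which can be so confirmed misses some non-scalarizable one (Theorem 6.1 and Corollary 6.1). Three is the least number of objectives for which this happens. By contrast, concavity, quasi-concavity and linear scalarization of polynomial problems are all decidable by Tarski's theorem [11].

Section 3 shows how to assemble an efficient set from pieces which share their scales. It follows the passage from local to global separation in [1]. Section 4 constructs a map of the interval which simulates a register machine, using the arithmetic coding of Minsky [10] and Conway [2]; other simulations by one-dimensional piecewise maps are in [6]. Section 5 builds two efficient sets in which a singularity of a scale moves under this map. In the first it may travel forever but may not stop, and in the second it has to stop. Two ideas used there come from one-dimensional dynamics: summing the images of a measure with geometric weights [4], and Denjoy's estimate of distortion along disjoint intervals [3].

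## 2. Statement of the problem

We study the problem

$$P:\quad \max\ \varphi(x)=(\varphi_1(x),\dots,\varphi_s(x)),\qquad x\in X,$$

where $X$ is compact and, except in Corollary 6.2, $\varphi$ is continuous. Let $K=\varphi(X)$, and let $E$ be the set of efficient values, that is, of maximal elements of $K$ in the componentwise order. Every point of $K$ lies below a point of $E$. The set $E$ is an *antichain*: no two of its points are comparable.

A *scale* is a continuous strictly increasing function $\mathbb R\to\mathbb R$. Given scales $\psi_1,\dots,\psi_s$ and weights $\lambda\in\mathbb R^s_+\setminus\{0\}$, consider

$$P(\lambda,\psi):\quad \max\ \sum_{i=1}^s\lambda_i\psi_i(\varphi_i(x)),\qquad x\in X.$$

**Definition 2.1:** $P$ is *scalarizable* if there are scales $\psi$ such that each efficient point of $P$ solves $P(\lambda,\psi)$ for some $\lambda$.

Equivalently, for each $u\in E$ there is $\lambda\in\mathbb R^s_+\setminus\{0\}$ with

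$$\sum_{i=1}^s\lambda_i\,[\psi_i(v_i)-\psi_i(u_i)]\le0\qquad\forall v\in E. \tag{2.1}$$

The property depends only on $E$, so we also say that $E$ is scalarizable. The weights may depend on $u$, but the scales may not.

For $\mu>0$ put $h_\mu(v)=(1-e^{-\mu v})/\mu$. We shall use the elementary inequalities

$$h_\mu(v)\le v-\frac{\mu v^2}{2}\quad(v\le0),\qquad h_\mu(v)\le\frac{v}{1+\mu v/2}\quad(v\ge0). \tag{2.2}$$

**Remark 2.1:** At an efficient point $x^0$, the scalar objective of [1] is $\sum_i\lambda_if_ie^{-\mu f_i}$, where $f=\varphi-\varphi(x^0)$. On any bounded interval we have $h_{\mu'}(v)\le ve^{-\mu v}\le h_\mu(v)$ for large $\mu'$, by (2.2) and $e^{\mu v}\ge1+\mu v$. Hence that scalarization holds at all efficient points with a common exponent if and only if (2.1) holds with $\psi_i(t)=-e^{-\mu' t}$ for some $\mu'>0$.

The case of two objectives is elementary.

**Theorem 2.1:** If $s=2$, then $P$ is scalarizable if and only if $E$ is closed. In particular, the property is decidable when $\varphi$ is polynomial and $X$ is semialgebraic, with rational data.

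**Proof:** If $E$ is closed, it is the graph of a continuous strictly decreasing function on a compact subset of $\mathbb R$. Extend this to a continuous strictly decreasing function $g$ on $\mathbb R$. Then $\psi_1=-g$, $\psi_2=\mathrm{id}$ and $\lambda=(1,1)$ satisfy (2.1).

Conversely, let $P$ be scalarizable and let $u^k\in E$ converge to $u\in K$. Passing to a limit of normalized weights, we find $\lambda\ne0$ for which $u$ maximizes the weighted sum over $K$. If $u\notin E$, some $v\in K$ dominates $u$, say with $v_1>u_1$. Then $\lambda_1=0$, so $u_2=v_2$ is the largest second coordinate in $K$. Thus $v$ dominates $u^k$ for large $k$, a contradiction.

Closedness of $E$ is a first order statement over the reals, so the last assertion follows from [11]. ♦

From now until Section 6 we take $s=3$. The letters $c,C$ denote positive constants which may change from line to line.

## 3. Local and global separation

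### 3.1 Assembling an efficient set

A *piece* is a nonempty compact antichain in $[-2,2]^3$. Let $Z$ be a finite set of *positions* $z\in\mathbb Z^3$ with $z_1+z_2+z_3=0$, and assign a piece $B_z$ to each $z\in Z$. Choose an integer $R$ larger than all the $|z_i|$ and put

$$g^1=5R(-2,1,1),\qquad g^2=5R(1,-2,1),\qquad E=\{g^1,g^2\}\cup\bigcup_{z\in Z}(5z+B_z). \tag{3.1}$$

We may regard $g^1,g^2$ as one-point pieces at two further positions. Of two distinct positions, each is smaller than the other in some coordinate. Hence $E$ is a compact antichain.

Suppose that strictly increasing functions $\psi_{i,k}:[-2,2]\to\mathbb R$ are given for $i=1,2,3$ and $k\in\mathbb Z$. We call $\lambda$ a *local multiplier* at $u\in B_z$ if

$$\sum_{i=1}^3\lambda_i\,[\psi_{i,z_i}(v_i)-\psi_{i,z_i}(u_i)]\le0\qquad\forall v\in B_z.$$

Thus two pieces share a function when their positions share a coordinate.

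**Theorem 3.1:**

i) Suppose that (2.1) holds for strictly increasing functions $\psi_i$, continuous or not, and set $\psi_{i,k}(t)=\psi_i(5k+t)$. Then there is $\delta>0$ such that every point of every $B_z$, $z\in Z$, has a local multiplier in $[\delta,1]^2\times[0,1]$.

ii) Suppose that the $\psi_{i,k}$ are continuous and that, for some $L\ge1$, every point of every $B_z$ has a local multiplier in $[1/L,L]^3$. When $z_3$ is minimal in $Z$, a multiplier in $[1/L,L]^2\times(0,L]$ is enough. Then $E$ is scalarizable, with strictly positive weights.

**Proof:** i) Let $u\in E\setminus\{g^1,g^2\}$ and normalize its weights to have sum one. For $i=2,3$ we have
$$\psi_i(g^1_i)-\psi_i(u_i)\ge\psi_i(5R)-\psi_i(5R-3)\ge c,$$
while $\psi_1(u_1)-\psi_1(g^1_1)\le C$. So (2.1) gives $c(1-\lambda_1)\le C\lambda_1$, with $c,C$ independent of $u$. The point $g^2$ bounds $\lambda_2$ in the same way.

ii) Only $-2R\le k\le R$ matters. After adding constants, we may assume that these $\psi_{i,k}$ take values in $[-C,-1]$. Fix $M>3L^2C$ and define
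$$\psi_i(5k+t)=M^{-k}\psi_{i,k}(t),\qquad |t|\le2.$$
Since $M>C$, this function is strictly increasing, and it extends to a scale.

If $\lambda$ is the local multiplier at $u\in B_z$, use the weights $\lambda_iM^{z_i}$ at $5z+u$. For $g^1,g^2$ do the same with $\lambda=(1,1,1)$. The point is then optimal within its own piece, with value at least $-3LC$.

Any other position $z'$ has $z'_i\le z_i-1$ for some $i$. If $z_3$ is minimal then $i\ne3$, so in all cases $\lambda_i\ge1/L$. On the piece at $z'$ the $i$-th term is therefore at most $-M/L<-3LC$, and the other terms are negative. ♦

Such sets are efficient sets of polynomial problems, provided that the pieces have polynomial parametrizations.

**Theorem 3.2:** Let $\gamma_0,\dots,\gamma_k:[0,1]^2\to\mathbb R^s$, $k\ge1$, have the form $\gamma_j^0+a\gamma_j^1$, where $\gamma_j^0,\gamma_j^1$ are polynomial maps with rational coefficients. There are polynomial maps $\varphi^0,\varphi^1:[0,1]^3\to\mathbb R^s$ with rational coefficients which have the following property. Whenever $a\in[0,1]$ and $E=\bigcup_j\gamma_j([0,1]^2)$ is an antichain, $E$ is the set of efficient values of $\varphi^0+a\varphi^1$.

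**Proof:** Put $\xi_j=j/k$. By Hermite interpolation choose rational polynomials $p_j$ with $p_j(\xi_l)=\delta_{jl}$ and $p_j'(\xi_l)=0$. For $x\in[0,1]^2$ and $\xi\in[0,1]$ let

$$\varphi(x,\xi)=\sum_jp_j(\xi)\gamma_j(x)-M\prod_l(\xi-\xi_l)^2\,(1,\dots,1).$$

If $\xi_l$ is a node nearest to $\xi$, the sum differs from $\gamma_l(x)$ by at most $C(\xi-\xi_l)^2$ in each coordinate, and the product is at least $(2k)^{-2k}(\xi-\xi_l)^2$. For a large integer $M$, independent of $a$, it follows that $\varphi(x,\xi)$ lies below $\gamma_l(x)$, with equality when $\xi=\xi_l$. Hence $E\subset K\subset E-\mathbb R^s_+$. Since $E$ is an antichain, it is the set of maximal elements of $K$. ♦

### 3.2 Separation on a single piece

Write $U[x,y]=U(y)-U(x)$. For strictly increasing $U$ and $x<t<y$ put

$$\kappa(U;x,t,y)=\log\frac{U[x,t]}{U[t,y]}.$$

For strictly increasing $U,V$ on a compact interval $I$, we write $U\approx V$ if the quotients $U[x,y]/V[x,y]$ lie between two positive constants and there is a nondecreasing function $\omega:I\to\mathbb R$ such that

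$$|\kappa(U;x,t,y)-\kappa(V;x,t,y)|\le\omega[x,y]\qquad(x<t<y). \tag{3.2}$$

This is an equivalence relation. By the mean value theorem, $U\approx\mathrm{id}$ if $U$ is $C^2$ with $U'>0$.

We say that $(U,V)$ is *$\delta$-supported* on $I$ if every $t\in I$ maximizes $\beta V-\alpha U$ over $I$ for some $\alpha,\beta\in[\delta,1]$.

**Lemma 3.1:** Let $U,V$ be strictly increasing, not necessarily continuous.

i) If $(U,V)$ is $\delta$-supported on $I$, then $U\approx V$ on $I$.

ii) If $(U(\cdot+b),V)$ is $\delta$-supported on $[-1,1]$ for every $b\in[0,1]$, then $U\approx V\approx\mathrm{id}$ on $[-1,1]$.

**Proof:** i) Put $r(x,y)=U[x,y]/V[x,y]$. Optimality at $x$, $t$ and $y$ gives

$$\delta\le r(x,y)\le1/\delta,\qquad r(x,t)\le r(t,y)\qquad(x<t<y). \tag{3.3}$$

Let $\omega(t)$ be the logarithm of the supremum of $\delta$ and of all $r(x',y')$ with $x'<y'\le t$. By (3.3),
$$\omega(x)\le\log r(x,t)\le\log r(t,y)\le\omega(y),$$
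which implies (3.2). Thus (3.3) alone implies $U\approx V$.

ii) For fixed $V$, the inequalities (3.3) are preserved by averaging $U$. They therefore hold for
$$\Theta(x)=\int_0^1U(x+b)\chi(b)\,db,$$
where $\chi$ is a smooth probability density with support in $(0,1)$. The function $\Theta$ is smooth and $\Theta'(x)=\int\chi(v-x)\,dU(v)>0$. Hence $V\approx\Theta\approx\mathrm{id}$. Finally $U\approx V$ by i) with $b=0$. ♦

In the opposite direction we need a uniform version of exponential separation.

**Lemma 3.2:** Let $L\ge1$, $\mu=2L^2(1+L^2)$ and $V(t)=-e^{-\mu t}/\mu$. Let $\Phi$ be defined on a set $Y\subset\mathbb R$, let $t\in Y$, and let $p\in[1/L,L]$. Suppose that, whenever $t+v\in Y$,

$$\Phi(t+v)-\Phi(t)\ge pv-Lv^2,\qquad\text{and}\qquad \Phi(t+v)-\Phi(t)\ge v/L\ \text{ if }v\ge0. \tag{3.4}$$

Then $t$ maximizes $pe^{\mu t}V-\Phi$ over $Y$.

**Proof:** We must show that $ph_\mu(v)\le\Phi(t+v)-\Phi(t)$. If $\mu v/2\ge L^2$, then (2.2) gives $ph_\mu(v)\le v/L$. Otherwise (2.2) gives $h_\mu(v)\le v-L^2v^2$, so that $ph_\mu(v)\le pv-Lv^2$. ♦

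## 4. A map of the interval which simulates a machine

A register machine has finitely many states and finitely many registers containing nonnegative integers. At each step it either increments a register, or tests a register and decrements it if it is positive. It then passes to the prescribed next state. Every recursively enumerable set $H\subset\mathbb N$ is the set of inputs on which some register machine reaches its halting state [10]. We fix such a set $H$.

**Theorem 4.1:** There are pairwise disjoint compact intervals $I_1,\dots,I_m,J\subset(0,1)$ with rational endpoints, a map $F$ from $D=\bigcup_jI_j$ to $(0,1)$, a rational $\theta\in(0,1)$ and a computable sequence of rationals $a_n\in D$ with the following properties.

i) On each $I_j$, $F$ is $C^2$ and $F'\ge2$. Its graph over $I_j$ is the image of $[0,1]$ under a polynomial map with rational coefficients and increasing components.

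ii) $[a_n-\theta,a_n+\theta]\subset[0,1]\setminus F(D)$.

iii) Let $t_0=a_n$ and $t_{l+1}=F(t_l)$. If $n\in H$, this orbit stays in $\operatorname{int}D$ until it reaches $\operatorname{int}J$. If $n\notin H$, it stays in $\operatorname{int}D$ forever.

iv) If $n\notin H$, there are $\eta>0$ and integers $N_k$ with $N_k/k\to\infty$ such that, for each $k$ and $N=N_k$, there are compact intervals $T_0,\dots,T_N\subset[0,1]$ satisfying:

- $t_l\in\operatorname{int}T_l$, and $T_N=[t_N-\eta,t_N+\eta]$;
- for $l<N$, $T_l$ lies in a single $I_j$ and $F(T_l)=T_{l+1}$;
- the $T_l$ can be divided into $k$ families, each consisting of pairwise disjoint intervals.

**Proof:** *Coding by integers.* Take a machine for $H$ whose initial state is not the halting one. Assign distinct primes to its states and registers, let $q$ be their product, and choose a prime $b>2q$. A *code* of a configuration is the product of the prime of its state, the register primes raised to the contents of the registers, and any positive power of $b$. All codes exceed $q$.

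The residue $i$ of a code $\nu$ modulo $q$ determines the state and the empty registers. Call $i$ *working* if it is the residue of a code whose state is not the halting one. In that case the next configuration has a code $r_i\nu$, where $r_i$ includes one factor $b$ and depends only on $i$. We have $r_i\ge b/q>2$ and $qr_i\in\mathbb Z$. For the other residues put $r_i=2$.

Let $Q=q^2$. If $i$ is working and $j\equiv i\pmod q$, then $r_ij$ is an integer. If moreover $\nu\equiv j\pmod Q$, then $r_i\nu\equiv r_ij\pmod q$.

*The map.* Take copies of $[0,1]$, called cells: an entry cell and a working cell for each working residue, and one halting cell $J$. For each working residue $i$ define three kinds of branches.

(a) The interval $[0,1/2]$ of entry cell $i$ is sent to working cell $i$ by $y\mapsto2y$.

(b) The interval $[0,\tfrac34 2^{-Q}]$ of working cell $i$ is sent to the same cell by $y\mapsto2^Qy$.

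(c) For $1\le j\le Q$ with $j\equiv i\pmod q$, let $i'$ be the residue of $r_ij$ modulo $q$. In working cell $i$ define
$$2^{-j}(1+x)\ \longmapsto\ x+x^{1+r_{i'}},\qquad0\le x\le2^{-q}.$$
The image is taken in working cell $i'$ if $i'$ is working, and in $J$ otherwise.

The domains of the branches are disjoint; they are the intervals $I_j$. Let $1/\theta$ be three times the number of cells, and identify the cells, by increasing affine maps, with the intervals $[(3l+1)\theta,(3l+2)\theta]$, $l=0,1,\dots$. Then i) holds; for (c) use the parametrization $x=(\tau/2)^q$. We continue to compute in the coordinates of the cells.

*The simulation.* Represent a code $\nu$ with working residue $i$ by the point
$$y(\nu)=2^{-\nu}(1+2^{-r_i\nu})$$
of working cell $i$. Branch (b) lowers the exponent in the first factor by $Q$ at each step, until the point is $2^{-j}(1+2^{-r_i\nu})$ with $1\le j\le Q$ and $j\equiv\nu\pmod Q$. Branch (c) then applies with $x=2^{-r_i\nu}$. It produces $y(r_i\nu)$, or an interior point of $J$ if the machine has halted.

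Call these $\lceil\nu/Q\rceil$ points of working cell $i$ a *round*. They are interior to the domains of the branches used. Let $a_n$ be the point $y(\nu)/2$ of the corresponding entry cell, where $\nu$ is the least code of the initial configuration on input $n$. This gives iii). Property ii) holds because no branch maps into an entry cell.

*Proof of iv).* Let $N_k$ be the index of the last point of the $k$-th round. The codes at least double from one round to the next, so $N_k/k\to\infty$. That last point has cell coordinate $y\ge2^{-Q}$. With $\eta=\theta2^{-Q-3}$, the interval $T_N$ thus lies in $[\tfrac78y,\tfrac98y]$.

Let $y\mapsto y'$ be any step of the orbit. We claim that the inverse of the branch used is defined on $[\tfrac78y',\tfrac98y']$ and maps it into $[\tfrac78y,\tfrac98y]$. For (a) and (b) this follows from linearity and $y'\le5/8$. For (c) it follows because $(x+x^{1+r})/x$ increases with $x$, and $\tfrac98x<2^{-q}$ at the orbit point.

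We can therefore pull $T_N$ back along the orbit. The intervals of one round are pairwise disjoint, since consecutive points of a round have ratio $2^Q>9/7$. The interval $T_0$ lies in an entry cell and can be added to the first round. ♦

## 5. Two families of efficient sets

Fix $n$ and write $a=a_n$. It is convenient to rename the functions of Section 3.1:

$$U_k(t)=-\psi_{1,k}(-t),\qquad V_k=\psi_{2,k},\qquad W_k=\psi_{3,k}.$$

All of them are strictly increasing. When we construct them, a function specified only on a subinterval is extended continuously and strictly increasingly, and unspecified functions are the identity. Both families use the pieces

$$\Lambda=\{(-t,t,0):0\le t\le1\},\qquad \Pi=\{(-x-y,x,y):|x|\le1,\ 0\le y\le1\}.$$

In the situation of Theorem 3.1 i), Lemma 3.1 shows what they impose. A copy of $\Lambda$ at $z$ forces $U_{z_1}\approx V_{z_2}$ on $[0,1]$. A copy of $\Pi$ at $z$ forces $U_{z_1}\approx V_{z_2}\approx\mathrm{id}$ on $[-1,1]$.

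### 5.1 A singularity which may not stop

Let $E_n$ be the set (3.1) formed from the following pieces.

| Piece | Position |
|---|---|
| $\Lambda$ | $(0,0,0)$, and $(j,1,-j-1)$ for $0\le j\le m$ |
| $\Pi$ | $(-1,-2,3)$ |
| $G_j=\{(-F(t),t,t):t\in I_j\}$ | $(j,0,-j)$ for $1\le j\le m$ |
| $G_J=\{(-t,t,t):t\in J\}$ | $(-1,0,1)$ |
| $S=\{(-a-t^3,t,t):-\theta\le t\le\theta\}$ | $(0,-2,2)$ |

Only $S$ depends on $n$. At $t=0$ it has the degeneracy of the pair $(x^3,-x)$.

**Theorem 5.1:**

i) If $n\in H$, no strictly increasing functions $\psi_i$ satisfy (2.1) on $E_n$.

ii) If $n\notin H$, then $E_n$ is scalarizable, with strictly positive weights.

**Proof:** i) Suppose that such functions exist, and apply Theorem 3.1 i). Put $A=V_0$. The copies of $\Lambda$ give $A\approx U_0\approx V_1\approx U_j$ for $1\le j\le m$, and $\Pi$ gives $U_{-1}\approx V_{-2}\approx\mathrm{id}$.

Each remaining piece has the form $\{(-g(t),t,t)\}$ with $g$ increasing. If it is placed at $z$, optimality at $t$ gives
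$$U_{z_1}[g(t),g(t')]\ge\delta\,V_{z_2}[t,t']\qquad(t<t').$$
For $S$, $G_j$ and $G_J$ respectively, we obtain

$$A[a,a+\tau^3]\ge c\tau,\qquad A[F(t),F(t')]\ge cA[t,t']\ \text{ on }I_j,\qquad A[t,t']\le C(t'-t)\ \text{ on }J.$$

Let $t_N\in\operatorname{int}J$ be the end of the orbit. For small $\tau>0$, the point $a+\tau^3$ follows the same branches as $a$ and also ends in $J$. Hence
$$c^{N+1}\tau\le A[F^N(a),F^N(a+\tau^3)]=O(\tau^3),$$
which is impossible as $\tau\to0$.

ii) For nonnegative measurable functions on $[0,1]$ define
$$(\mathcal L\rho)(y)=\sum_{t\in D,\ F(t)=y}\frac{\rho(t)}{F'(t)}.$$
A change of variables gives $\int\mathcal L\rho\le\int\rho$. Put $M=\max F'$, $\varepsilon=1/(2mM)$ and

$$\rho_0(t)=|t-a|^{-2/3},\qquad \rho=\sum_{k\ge0}\varepsilon^k\mathcal L^k\rho_0,\qquad A(t)=\int_0^t\rho .$$

The function $\rho$ is integrable and $\rho\ge\rho_0\ge1$, so $A$ is continuous and strictly increasing. From $\rho=\rho_0+\varepsilon\mathcal L\rho$ we get

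$$\rho(F(t))F'(t)\ge2+\varepsilon\rho(t)\qquad(t\in D). \tag{5.1}$$

We claim that $\rho$ is bounded on $J$. Let $d\in(0,1)$ be the least distance between two of the intervals $I_1,\dots,I_m,J$, and suppose that $F^k(t)\in J$. The orbit of $a$ never leaves $D$. So there is a first $l\le k$ for which $F^l(t)$ and $F^l(a)$ are not in the same $I_j$, and then $d\le M^l|t-a|$. Thus $\rho_0(t)\le M^k/d$. A point has at most $m^k$ preimages under $F^k$, so $\mathcal L^k\rho_0\le(mM)^k/d$ on $J$. Summing gives $\rho\le2/d$ on $J$.

Now take $U_0=\dots=U_m=V_0=V_1=A$ and $U_{-1}=V_{-2}=W_3=\mathrm{id}$, and define

$$W_{-j}=A\circ F-\varepsilon A\ \text{ on }I_j,\qquad W_1(t)=\frac{3t}{d}-A(t)\ \text{ on }J,\qquad W_2(t)=A(a+t^3)-t\ \text{ on }[-\theta,\theta].$$

These functions are continuous. They are strictly increasing by (5.1), by the claim, and by $3t^2\rho_0(a+t^3)=3$, respectively.

The weighted sum is constant on $G_j$ for the multiplier $(1,\varepsilon,1)$, on $G_J$ for $(3/d,1,1)$, and on all other pieces for $(1,1,1)$. Theorem 3.1 ii) applies. ♦

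### 5.2 A singularity which has to stop

Put $\sigma(t)=a-t^2$ for $t\le0$ and $\sigma(t)=a+t$ for $t\ge0$. Let $\tilde E_n$ be the set (3.1) formed from the following pieces.

| Piece | Position |
|---|---|
| $\Lambda$ | $(0,-1,1)$ and $(-1,-1,2)$ |
| $\tilde\Lambda=\{(-t,0,t):-1\le t\le1\}$ | $(-1,1,0)$ |
| $\Pi$ | $(-3,0,3)$ |
| $\tilde G=\{(-t,t,F(t)):t\in D\}$ | $(0,0,0)$ |
| $\tilde S=\{(-\sigma(t),t,0):-\theta\le t\le\theta\}$ | $(-1,0,1)$ |

The position of $\tilde G$ has minimal third coordinate, so its third weight may be arbitrarily small.

**Theorem 5.2:**

i) If $n\notin H$, no strictly increasing functions $\psi_i$ satisfy (2.1) on $\tilde E_n$.

ii) If $n\in H$, then $\tilde E_n$ is scalarizable, with strictly positive weights.

**Proof:** i) Suppose that such functions exist, apply Theorem 3.1 i), and put $A=U_0$. At a point of $\tilde\Lambda$ with $t\in[0,1]$, comparison with $t=-1$ gives
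$$\lambda_3W_0[-1,1]\ge\delta\,U_{-1}[-1,0].$$
So $\lambda_3$ is bounded away from zero there, and Lemma 3.1 i) applies to $(U_{-1},W_0)$ on $[0,1]$. Using also $\Lambda$, $\Pi$ and $\tilde S$, we find

$$A\approx V_{-1}\approx U_{-1}\approx W_0\ \text{ on }[0,1],\qquad V_0\approx\mathrm{id}\ \text{ on }[-1,1],\qquad U_{-1}\circ\sigma\approx V_0\ \text{ on }[-\theta,\theta].$$

In particular,

$$A[a-\ell,a]\ge c\sqrt\ell,\qquad A[a,a+\ell]\le C\ell\qquad(0<\ell\le\theta^2). \tag{5.2}$$

We show that $\tilde G$ carries this imbalance along the orbit. Let $x<t<y$ lie in one $I_j$. The local multiplier at $t$ satisfies

$$\lambda_1A[x,t]\le\lambda_2V_0[x,t]+\lambda_3W_0[F(x),F(t)],$$
$$\lambda_1A[t,y]\ge\lambda_2V_0[t,y]+\lambda_3W_0[F(t),F(y)].$$

Dividing the first inequality by the second gives

$$\kappa(A;x,t,y)\le\max\{\kappa(V_0;x,t,y),\ \kappa(W_0;F(x),F(t),F(y))\}. \tag{5.3}$$

Choose one nondecreasing function $\omega$ on $[0,1]$ which serves in (3.2) for $A\approx W_0$, for $V_0\approx\mathrm{id}$, and for $F\approx\mathrm{id}$ on each $I_j$. Take $N=N_k$ and the intervals $T_l=[x_l,y_l]$ of Theorem 4.1 iv), and write $\kappa_l(U)=\kappa(U;x_l,t_l,y_l)$. Since the intervals form $k$ disjoint families,

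$$\Omega:=\sum_{l=0}^N\omega[x_l,y_l]\le k\,\omega[0,1].$$

We have $\kappa_N(\mathrm{id})=0$ and $\kappa_{l+1}(\mathrm{id})=\kappa_l(F)$. Hence $|\kappa_l(\mathrm{id})|\le\Omega$ and $\kappa_l(V_0)\le2\Omega$ for all $l$. By (5.3),

$$\kappa_l(A)\le\max\{2\Omega,\ \kappa_{l+1}(A)+\omega[x_{l+1},y_{l+1}]\}\qquad(l<N).$$

The increments of $A$ over subintervals of $[0,1]$ of length $\eta$ are bounded above. They are also bounded away from zero, since each such interval contains an interval of a fixed finite partition. So $\kappa_N(A)\le C$ with $C$ independent of $k$, and backward induction gives

$$\kappa_0(A)\le3\Omega+C. \tag{5.4}$$

On the other hand, $F'\ge2$ implies $|T_0|\le2^{-N}$. For large $k$, (5.2) yields

$$\kappa_0(A)\ge\kappa_0(\mathrm{id})+\frac12\log\frac1{a-x_0}-C\ge\frac N2\log2-\Omega-C.$$

Together with (5.4), this gives $N_k=O(k)$, contrary to Theorem 4.1 iv).

ii) *The scales.* The orbit consists of distinct points $t_0,\dots,t_{N-1}\in\operatorname{int}D$ and $t_N\in\operatorname{int}J$. Let $g_l$ be the local inverse of $F^l$ which takes $t_l$ to $a$, and put

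$$R_l(t)=-\chi_l(t)\sqrt{\max\{a-g_l(t),0\}}\qquad(0\le l\le N).$$

Here $\chi_l\ge0$ is smooth and equals one near $t_l$. The supports are small and pairwise disjoint, and for $l\ge1$ they miss $[a-\theta,a+\theta]$, as Theorem 4.1 ii) permits. Each $R_l$, extended by zero, is continuous, is $C^2$ away from $t_l$, and has difference quotients bounded below. Also $R_l\le0=R_l(t_l)$.

Choose $\zeta>0$ smaller than the distance from $J$ to $D$, and so small that for each $l<N$ the following holds. The interval $[t_l-2\zeta,t_l+2\zeta]$ lies in $D$; on it $R_{l+1}\circ F=R_l$; and all the other functions $R_{l'}$ and $R_{l'}\circ F$ vanish on it. Define

$$A(t)=t+\sum_{l=0}^N\beta^{N+1-l}R_l(t),$$

where $\beta\in(0,1)$ is so small that

$$A[t,t']\ge\frac{t'-t}2\ \ (t<t'),\qquad A[0,1]\le2,\qquad\beta F'\le\frac12,\qquad 8\beta\le\zeta.$$

The singular terms cancel along the orbit:

$$A(t)-\beta A(F(t))=t-\beta F(t)\qquad(|t-t_l|\le2\zeta,\ l<N). \tag{5.5}$$

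Take $U_0=U_{-1}=V_{-1}=W_0=A$ and $U_{-3}=W_3=\mathrm{id}$. Then $(1,1,1)$ is a local multiplier on $\tilde\Lambda$ and on both copies of $\Lambda$. For the remaining pieces we verify (3.4), with one constant $L$, and take for $V_0$ the function $V$ of Lemma 3.2.

*The piece $\Pi$.* Use $\Phi=\mathrm{id}$ and $p=1$. The multiplier is $(1,e^{\mu x},1)$.

*The piece $\tilde S$.* Use $\Phi=A\circ\sigma$. It equals $a+t$ on $[0,\theta]$, and $a+\beta^{N+1}t-t^2$ just to the left of $0$. It is $C^2$ with positive derivative on $[-\theta,0]$, and its derivative jumps upwards at $0$. Thus, for large $L$, the function $\Phi(t)+Lt^2$ is convex and (3.4) holds with $p$ a one-sided derivative. The multiplier is $(1,pe^{\mu t},1)$.

*The piece $\tilde G$ near the orbit.* Let $|t-t_l|\le\zeta$ with $l<N$. Use $\Phi=A-\beta A\circ F$ on $D$ and $p=1-\beta F'(t)\in[1/2,1]$. For $|v|\le\zeta$, both inequalities in (3.4) follow from (5.5). For $|v|>\zeta$, the first follows from the boundedness of $\Phi$. For $v>\zeta$, the second follows from $\Phi(t+v)-\Phi(t)\ge v/2-2\beta\ge v/4$. The multiplier is $(1,pe^{\mu t},\beta)$.

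*The rest of $\tilde G$.* Every other $t\in D$ has distance more than $\zeta$ from the whole orbit. So $A$ satisfies (3.4) with $p=A'(t)$ and a constant $L_0$ independent of $t$. Moreover, there are numbers $p_t,C_t$ such that
$$A(F(t+v))-A(F(t))\le p_tv+C_tv^2\qquad(t+v\in D).$$
It suffices to check this for small $v$. If $F(t)$ is not on the orbit, $A\circ F$ is $C^2$ near $t$. If $F(t)=t_l$, the left side is at most $F(t+v)-F(t)$, because $R_l\le0=R_l(t_l)$. Hence, for a sufficiently small $\beta_t\in(0,1)$, the function $\Phi=A-\beta_tA\circ F$ satisfies (3.4) with $p=A'(t)-\beta_tp_t$ and constant $2L_0$. The multiplier is $(1,pe^{\mu t},\beta_t)$.

All components of these multipliers are positive and bounded above. They are bounded away from zero, except possibly for the third component on $\tilde G$. Theorem 3.1 ii) applies. ♦

## 6. Undecidability of scalarization

We can now state the main result.

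**Theorem 6.1:** Let $s\ge3$ and let $H\subset\mathbb N$ be recursively enumerable. There are polynomial maps $\varphi^0,\varphi^1,\tilde\varphi^0,\tilde\varphi^1:\mathbb R^3\to\mathbb R^s$ with rational coefficients, and a computable sequence of rationals $a_n$, such that the problems

$$P_n:\ \max\ (\varphi^0+a_n\varphi^1)(x),\qquad\tilde P_n:\ \max\ (\tilde\varphi^0+a_n\tilde\varphi^1)(x),\qquad x\in[0,1]^3,$$

satisfy:

i) $P_n$ is scalarizable if and only if $n\notin H$;

ii) $\tilde P_n$ is scalarizable if and only if $n\in H$.

Both statements remain true if the weights are required to be strictly positive, if discontinuous strictly increasing scales are allowed, or both.

**Proof:** By Theorem 4.1 i), the sets $E_n$ and $\tilde E_n$ are finite unions of polynomial images of $[0,1]^2$. The parametrizations have rational coefficients and depend on $n$ only through $a_n$, which enters affinely. For $s=3$ the result follows from Theorems 3.2, 5.1 and 5.2.

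For $s>3$, replace each of these sets $E$ by the antichain $(E\times\{0\})\cup\{w\}$. Here $w=(-M,-M,-M,1,\dots,1)$, and the integer $-M$ is below all coordinates of all points of $E$, for every $n$. Comparison with $w$ shows that weights satisfying (2.1) at a point of $E\times\{0\}$ cannot vanish on all the first three coordinates. They therefore restrict to weights for $E$. Conversely, positive weights for $E$ can be completed by small positive weights, and $w$ is optimal when the last weights are large. Now apply Theorem 3.2 again. ♦

**Corollary 6.1:** For each $s\ge3$ there is $d$ with the following property. Among the problems on $[0,1]^3$ with $s$ polynomial objectives of degree at most $d$ and rational coefficients, neither the scalarizable ones nor the non-scalarizable ones form a recursively enumerable set. In particular, scalarizability is undecidable.

**Proof:** Take $H$ recursively enumerable but not recursive. By Theorem 6.1, an enumeration of either class would give an enumeration of the complement of $H$. ♦

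Quasi-concavity does not remove the difficulty if continuity is weakened to upper semicontinuity. The construction below is in the spirit of Weber's realization of finite unions of corners [12].

**Corollary 6.2:** For each $s\ge3$, the conclusion of Corollary 6.1 also holds for the problems with $s$ upper semicontinuous, quasi-concave, semialgebraic objectives on a polytope, with rational data.

**Proof:** Each efficient set used in Theorem 6.1 has the form $E=\bigcup_j\gamma_j([0,1]^2)$, where every component $\gamma_{j,i}$ is affine or is a continuous monotone function of one variable. These components are quasi-concave. On the polytope

$$X=\Big\{(\alpha_j,y_j)_j:\ \alpha_j\ge0,\ \sum_j\alpha_j=1,\ y_j\in[0,\alpha_j]^2\Big\}$$

define the semialgebraic functions
$$\var\phi_i=\min\{\gamma_{j,i}(y_j/\alpha_j):\alpha_j>0\}.$$
The inequality $\varphi_i\ge b$ says that each $(\alpha_j,y_j)$ lies in the cone generated by $\{1\}\times\{\gamma_{j,i}\ge b\}$, the cone being $\{0\}$ when that set is empty. These cones are closed and convex, so $\varphi_i$ is upper semicontinuous and quasi-concave. Finally $E\subset\varphi(X)\subset E-\mathbb R^s_+$, so $E$ is the set of efficient values and the proof of Corollary 6.1 applies. ♦

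**Remark 6.1:** For $s=3$, the exponential separation of [1] holds at every efficient value of $P_n$ and $\tilde P_n$ other than the point $t=0$ of $S$ or $\tilde S$. Indeed, near any other value $u$, the efficient set $E$ is a point, a part of a plane with positive normal, or a $C^2$ arc whose tangent has components of both signs. So there is a strictly positive $\lambda$ with $\lambda\cdot v\le C|v|^2$ for all $v\in E-u$. By Taylor's formula, $\sum_i\lambda_ih_\mu(v_i)\le0$ for some $\mu$ and all small $v\in E-u$. The sum does not increase with $\mu$, and it tends to $-\infty$ uniformly on the rest of $E-u$, because $E$ is a compact antichain. Remark 2.1 now gives the assertion. One exceptional efficient value is thus enough to make the global question undecidable.

**Remark 6.2:** The results concern the efficient points. They do not settle whether one can decide the stronger property studied in [5] and [13], that the whole set $K-\mathbb R^s_+$ becomes convex after rescaling. Our efficient sets are disconnected and contain one-dimensional pieces. We also make no claim for objectives which are both continuous and quasi-concave.
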